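# Bounded Belief Change, Reliability, and the Arithmetic of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly showed that several belief revision operators cannot both predict and remember, and that two numerical operators overcome this on Goodman's "grue" problem when their parameter reaches 2. This paper derives numerical structure from such success. Its agents have only plausibility orderings and obey the first two Darwiche–Pearl postulates. Suppose that a world can overtake only boundedly many levels in one revision, and that the agent identifies the finite variants of a binary data stream. Then every finite run of the rule "add 2 to the rank of each refuted world" occurs in the agent's history, on suitably chosen worlds and stages. Hence a set of universal one-step postulates permits bounded agents to identify every identifiable class just in case that rule satisfies it. For AGM agents whose newly believed worlds are exempt from the bound, success on the grue problem forces the rule with increment 1, and with increment 2 if the data may come in any order. Finally, with no bound on change, but with well-ordered initial states and data in any order, such postulates permit every solvable question to be answered just in case lexicographic revision satisfies them.

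## 0.1 Introduction

Theories of iterated belief revision come in two kinds. Qualitative theories order possible worlds by plausibility and lay down postulates about how the order responds to evidence (Darwiche and Pearl 1997). Ranking theory assigns numbers to worlds and revises by addition and subtraction (Spohn 1988). The numbers carry commitments that an ordering seems to avoid. They allow two refutations received at different times to weigh exactly the same, and they allow a refutation to cancel an exact amount of prior plausibility. A partisan of orderings may well ask why inquiry should need any of this.

Kelly (1999) proposed to judge revision operators by whether they can lead an agent to the truth.[^1] He found that several operators suffer from *inductive amnesia*: one initial state lets them remember the data, another lets them predict, and none lets them do both. His test problems were generated by Goodman's (1983) grue operation. Spohn's rule and a related rule of Darwiche and Pearl fail these tests when their numerical parameter is 1 and pass when it is 2. Lexicographic revision, which needs no numbers but changes the ordering drastically, also passes. Kelly recommended freedom from amnesia as a constraint on theories of revision. His results, however, concern six particular families of operators. They leave open what the constraint demands in general, and in particular whether some gentle, wholly non-numerical policy could meet it.

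I show that bounded change and reliability together force arithmetic. I assume that revision preserves the order among the worlds that fit the new datum, and among those that do not. Beyond that, the agent may depend on its history in any way. If no world overtakes more than a fixed number of levels at a time, and the agent identifies the finite variants of a binary stream, then its history contains an exact copy of every finite run of the rule that adds 2 to the rank of a refuted world (proposition 2). The copies occur on selected worlds and at selected stages. Since that rule itself suffices for identification, one obtains an exact test for all universal postulates about a single revision (proposition 4). The theorem has versions for AGM revision, where the best worlds fitting the datum must be allowed to descend any distance.

A second result dispenses with the bound and considers arbitrary empirical questions. When the initial state is well-ordered and the data may be scrambled, there is a solvable question that can be answered only by agents that exhibit every finite instance of lexicographic revision (proposition 6). In that setting, any universal one-step postulate that lexicographic revision violates makes some solvable question unanswerable.

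The closest earlier work is Kelly's, from which I take the model, the test problems, and two basic arguments recorded in proposition 8. Baltag, Gierasimczuk and Smets (2019) prove, in a more general model of observation, that conditioning and lexicographic revision are universal learning methods and that minimal revision is not. Baccini et al. (2025) study what minimal revision can still learn. These results, too, concern named operators. There are also axiomatic routes to particular operators (Chandler and Booth 2019) and to numerical ranks: Hild and Spohn (2008) measure ranks on a ratio scale, starting from laws of iterated contraction. Here the additive structure is a consequence of successful learning.

## 0.2 Ordinal Agents and Inductive Inquiry

A *data stream* is an infinite sequence of natural numbers. Let $U$ be the set of all streams and $B$ the set of binary streams. Write $e|n$ for the first $n$ entries of $e$, $[\sigma]$ for the set of streams extending $\sigma$, and $\rho(x,y)$ for the number of positions at which $x$ and $y$ differ. Streams are *finite variants* if this number is finite.

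The *datum* $[n,c]$ is the set of streams with outcome $c$ at position $n$. A *presentation* of $e$ lists each datum $[n,e(n)]$ exactly once. The *standard* presentation lists them in order of position.

**Definition 1 (agent)** *An agent with domain $D\subseteq U$ assigns a total preorder $\le_\epsilon$ on $D$ to each finite initial part $\epsilon$ of a presentation. Its belief state $b(\epsilon)$ is the set of $\le_\epsilon$-minimal streams.*

Lower streams are more plausible. A *level* is a maximal set of tied streams. When the data report a finite sequence $\sigma$ in standard order, I write $\le_\sigma$ and $b(\sigma)$, and speak of the order *at* $\sigma$. The orders are not assumed to be well-founded until section 0.6.

**Definition 2 (success)** *Let $K\subseteq U$, let $\Theta$ partition $U$, and let $\Theta(e)$ be the cell containing $e$. An agent identifies $\Theta$ given $K$ just in case, for each $e\in K$, we have $e\in b(\epsilon)\subseteq\Theta(e)$ for all sufficiently long initial parts $\epsilon$ of the standard presentation of $e$. It does so in every order just in case the same holds for all presentations. It identifies $K$ just in case it identifies the partition into singletons given $K$.*

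When only standard presentations are at issue, the conditions imposed below need hold only along them.

Call a problem *identifiable* if some map from finite data sequences to propositions succeeds on it in this sense. I use two facts from Kelly (1999, propositions 1 and 2). The set $K$ is identifiable just in case it is countable. The partition $\Theta$ is identifiable given $K$ just in case countably many cells meet $K$ and each meets it in a countable union of relatively closed sets.

Fix a binary stream $e_0$. Kelly's *even grue problem* $G^\omega_{\rm even}$ consists of the binary finite variants of $e_0$. His *grue problem* $G^\omega$ also includes the binary finite variants of the complement of $e_0$. Exchanging the outcomes 0 and 1 at selected positions affects nothing below, so I take $e_0=0^\omega$. Then $G^\omega_{\rm even}$ is the set of binary streams that are eventually 0, and $G^\omega$ is the set of those that are eventually constant.

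## 0.3 Some Constraints on Revision

In this section, $\le$ and $\le'$ are the orders before and after a datum $E$ is received. Each condition applies to every such step.

**Definition 3 (DP agent)** *A DP agent is one for which $x\le y\Leftrightarrow x\le' y$ whenever $x,y$ are both in $E$ or both outside $E$.*

These are the first two postulates of Darwiche and Pearl (1997). They leave open how the two sides of $E$ are interleaved. The next definition limits how far they may slide past each other.

**Definition 4 (limited change)** *Let $k\ge1$.*

1. *A DP agent is $k$-bounded just in case $x_0<x_1<\dots<x_k$ implies $x_0<'x_k$.*
2. *A DP agent is $k$-restrained just in case that implication holds whenever $x_k$ is not in the new belief state, and the agent satisfies the AGM condition: if $E$ meets $D$, the new belief state is the set of $\le$-minimal members of $E\cap D$.*

Natural revision (Boutilier 1993) and restrained revision (Booth and Meyer 2006) yield 1-restrained agents. A DP agent that never reverses a strict preference is 2-bounded. This covers the soft improvement operators of Konieczny, Medina Grespan and Pino Pérez (2010). Spohn's rule has no uniform bound over all states, since its effect grows with the implausibility of the datum. But Kelly's implementations of it for $G^\omega_{\rm even}$ and $G^\omega$ are 3-bounded and 4-bounded, respectively.

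**Definition 5 (postulate)** *A one-step postulate is a universal first-order sentence about worlds in the vocabulary $E,\le,\le'$. An agent obeys it just in case it is true at each of the agent's steps.*

The semantic forms of all four Darwiche–Pearl postulates are of this kind. So are Booth and Meyer's postulate (P), and the postulates that distinguish natural, restrained and lexicographic revision. An exemption for newly believed worlds does not spoil universality, since "$x$ is not minimal" is an existential condition occurring in the antecedent.

## 0.4 The Shift

The simplest numerical policy adds a constant $\alpha$ to the rank of every refuted world. Up to normalization, this is Shenoy's (1991) version of Spohn's rule. I call it the *$\alpha$-shift*. A one-step postulate is *true of the $\alpha$-shift* if it holds whenever $\le$ is given by natural number ranks and $\le'$ results from adding $\alpha$ to the ranks outside $E$.

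Kelly's completeness construction for the Darwiche–Pearl rule adapts directly to the shift.

**Proposition 1 (after Kelly)** *Every countable $K$ is identified in every order by an agent that revises natural number ranks by the 2-shift. This agent is both 3-bounded and 3-restrained.*

Proof: In Appendix I. ⊣

The converse requires a way of saying that an agent without numbers behaves as though it had them.

**Definition 6 (reproduction)** *A run consists of a nonempty finite set $X$, a ranking $\kappa:X\to\omega$, and subsets $A_1,\dots,A_d$ of $X$, where $d\ge1$. An $\alpha$-copy of the run in an agent consists of a stream $e$, positions $n_1<\dots<n_d$, and an injection $x\mapsto\hat x$ of $X$ into $D$, such that:*

1. *for $n_1\le n\le n_d$, we have $\hat x(n)\ne e(n)$ just in case $n=n_l$ for some $l$ with $x\notin A_l$;*
2. *for $n_1\le n\le n_d+1$, the order of the streams $\hat x$ at $e|n$, ties included, is the order of the numbers*
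$$\kappa(x)+\alpha\cdot|\{l:n_l<n\text{ and }x\notin A_l\}|.$$

*The agent reproduces the $\alpha$-shift just in case every run has an $\alpha$-copy in it.*

Within a copy, the agent counts refutations, disregards their order, and exchanges them for prior implausibility at a constant rate.

## 0.5 The Main Result

**Proposition 2 (the necessity of arithmetic)** *Let $k\ge1$.*

1. *Every $k$-bounded agent that identifies $G^\omega_{\rm even}$ reproduces the 2-shift.*
2. *Every $k$-restrained agent that identifies $G^\omega$ reproduces the 1-shift.*
3. *Every $k$-restrained agent that identifies $G^\omega$ in every order reproduces the 2-shift.*

Proof: In Appendix III. ⊣

The reason is a shortage of room. A stream that differs from the truth at just one position is refuted only once, so after that refutation it must lie above the truth. Each observation produces more such streams, and they must be put somewhere. If they keep receiving new levels, the ordering becomes so crowded that a bounded revision can no longer carry the next refuted stream past the truth. Eventually, then, refuted streams must be placed on levels that already exist. The resulting map from levels to levels is increasing and has bounded displacement, so over long intervals it is a translation.

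It follows that several natural qualitative policies are unreliable, however large $k$ may be.

**Proposition 3** *No $k$-bounded agent identifying $G^\omega_{\rm even}$, and no $k$-restrained agent identifying $G^\omega$, has either of the following properties:*

1. *it never turns a strict preference into a tie;*
2. *whenever two tied streams are each subsequently refuted exactly once, at different times, the more recently refuted one ends up strictly less plausible.*

Proof: For $\alpha\ge1$, the $\alpha$-shift has finite runs violating each property. ⊣

Some limit on change is needed here. Lexicographic revision identifies any countable class from an initial state that enumerates it without ties, and it never creates a tie.

Propositions 1 and 2 together determine which one-step postulates can be combined with limited change at no cost in identification.

**Proposition 4 (characterization of nonrestrictive postulates)** *Let $T$ be a set of one-step postulates and let $k\ge3$. The following are equivalent:*

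1. *$T$ is true of the 2-shift.*
2. *Each identifiable $K$ is identified by some $k$-bounded agent obeying $T$.*
3. *$G^\omega_{\rm even}$ is identified by some $k$-bounded agent obeying $T$.*
4. *Each identifiable $K$ is identified in every order by some $k$-restrained agent obeying $T$.*
5. *$G^\omega$ is identified in every order by some $k$-restrained agent obeying $T$.*

*If $k\le2$, then (2)–(5) are false for every $T$.*

Proof: Proposition 1 shows that (1) implies (2) and (4). These imply (3) and (5), respectively. Suppose (3) or (5) holds. If a member of $T$ were false of the 2-shift, it would be false on a finite set of worlds, and proposition 2 would put a copy of that counterexample into a step of the agent. So (1) holds.

For the last claim, take a 2-copy of the run with $X=\{0,1,2,3\}$, $\kappa(i)=i$ and $A_1=\{0,3\}$. Before the step, $\hat1<\hat2<\hat3$. Afterwards $\hat1$ and $\hat3$ are tied above $\hat0$. This violates both forms of the bound when $k\le2$. ⊣

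So the threshold that Kelly found in two families of operators holds for all bounded agents. It is sharp, since the agents of proposition 1 are 3-bounded and therefore do not reproduce the 3-shift. Moreover, the grue problems are complete tests: postulates that pass them, in the sense of (3) or (5), pass every identification problem.

Proposition 2 gives exact arithmetic on selected worlds. In the bounded case there is also an approximate description of all the worlds at once, and an exact description of the beliefs. Recall that Kelly's *ratchet* operator $*_{R,\alpha}$ adds $\alpha$ to the ranks outside $E$ and lowers the ranks inside $E$ uniformly until the least is 0. Let $x^\sigma$ be the result of overwriting the beginning of $x$ with $\sigma$.

**Proposition 5 (global representation)** *For each $k$ there is a number $\beta$ with the following property. Let $K\subseteq B$ be nonempty and closed under binary finite variants, and suppose a $k$-bounded agent with domain $K$ identifies $K$. Then:*

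1. *its initial order is given by some $r:K\to\omega$ with minimum 0 such that $|r(x)-r(y)|\le\beta\rho(x,y)$;*
2. *for each binary $\sigma$ and $x\in K$, the number of levels at $\sigma$ strictly above $x^\sigma$ and not above $x$ is between $\rho(x,x^\sigma)$ and $\beta\rho(x,x^\sigma)$;*
3. *for each integer $\alpha>\beta$, the ratchet $*_{R,\alpha}$ started on $r$ has the same belief state as the agent at every binary $\sigma$.*

Proof: In Appendix II. ⊣

## 0.6 Dropping the Bound

Now allow revisions of any size, and ask the agent to answer general questions. *Lexicographic revision* (Spohn 1988; Nayak 1994) places all of $E$ strictly below its complement and preserves the order on each side.

In this section postulates may compare several alternative revisions of the same state, as do the principles $(\beta1)$ and $(\beta2)$ of Booth and Chandler (2018). Such a postulate is a universal sentence in the vocabulary $\le,E_1,\dots,E_d,\le_1,\dots,\le_d$, where $\le_l$ is the result of revising $\le$ by $E_l$. An agent obeys it if it holds at every state for all data $E_1,\dots,E_d$ that could come next.

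Identify positions with pairs $\langle p,j\rangle$ of natural numbers. Think of $\langle p,0\rangle$ as a switch, and of the positions $\langle p,j\rangle$ with $j\ge1$ as lamps wired to it. A lamp is *lit* in a binary stream if both it and its switch have value 1. Let $\nu(x)$ be the number of lit lamps, let $K_*=\{x\in B:\nu(x)<\infty\}$, and let $\Theta_*$ be the question whose answers are the sets $\{x\in K_*:\nu(x)=i\}$ and $U-K_*$. Each condition $\nu(x)\le i$ is closed, so each answer meets $K_*$ in a countable union of relatively closed sets. Thus $\Theta_*$ is identifiable given $K_*$.

**Proposition 6 (the necessity of lexicographic revision)** *Suppose a DP agent whose initial levels are well-ordered identifies $\Theta_*$ given $K_*$ in every order. Let $X$ be a finite totally preordered set with subsets $A_1,\dots,A_d$. Then there are an embedding $x\mapsto\hat x$ of $X$ into the initial order and data $E_1,\dots,E_d$ such that, for each $l$:*

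1. *$\hat x\in E_l$ just in case $x\in A_l$;*
2. *if $E_l$ is the first datum received, the agent revises the streams $\hat x$ lexicographically.*

Proof: In Appendix IV. ⊣

**Proposition 7** *For a set $T$ of postulates in the sense of this section, the following are equivalent:*

1. *$T$ is true of lexicographic revision.*
2. *Whenever $\Theta$ is identifiable given $K$, it is identified given $K$ in every order by some DP agent that obeys $T$ and has well-ordered initial levels.*
3. *Some such agent identifies $\Theta_*$ given $K_*$ in every order.*

Proof: In Appendix IV. ⊣

For a single postulate with $n$ variables, condition (1) can be checked on sets of at most $n$ worlds. So restrictiveness, in this sense, is decidable.

## 0.7 Conclusion

Kelly's successful operators turn out to be representative of whole classes of successful agents. A bounded agent that solves the even grue problem must contain the 2-shift. A DP agent with well-ordered initial levels that counts lamps from scrambled data must contain lexicographic revision. In each setting, one operator decides which universal one-step postulates are compatible with reliable inquiry. The first result also gives ranking theory an argument that begins from the qualitative theorist's own commitments: small changes to an ordering can find the truth only if, on arbitrarily large finite sets of worlds, they amount to addition.

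Three questions remain. I have not determined whether restrained agents receiving data in standard order must reproduce the 2-shift on some countable problem. I have not classified the postulates compatible with identification when change is unlimited. And the characterizations do not cover postulates that constrain several successive changes of the ordering.

[^1]: References to Kelly's propositions follow the numbering of the manuscript version dated September 24, 2001.

## 0.8 Bibliography

E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

A. Baltag, N. Gierasimczuk and S. Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

L. Blum and M. Blum (1975) "Toward a Mathematical Theory of Inductive Inference", *Information and Control* 28: 125–155.

R. Booth and J. Chandler (2018) "On Strengthening the Logic of Iterated Belief Revision: Proper Ordinal Interval Operators", arXiv:1807.09942.

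R. Booth and T. Meyer (2006) "Admissible and Restrained Revision", *Journal of Artificial Intelligence Research* 26: 127–151.

C. Boutilier (1993) "Revision Sequences and Nested Conditionals", *Proceedings of IJCAI-93*: 519–525.

J. Chandler and R. Booth (2019) "Elementary Iterated Revision and the Levi Identity", arXiv:1907.01224.

A. Darwiche and J. Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

N. Goodman (1983) *Fact, Fiction, and Forecast*, 4th ed., Cambridge: Harvard University Press.

M. Hild and W. Spohn (2008) "The Measurement of Ranks and the Laws of Iterated Contraction", *Artificial Intelligence* 172: 1195–1218.

K. T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50: 11–58.

S. Konieczny, M. Medina Grespan and R. Pino Pérez (2010) "Taxonomy of Improvement Operators and the Problem of Minimal Change", *Proceedings of KR 2010*.

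A. C. Nayak (1994) "Iterated Belief Change Based on Epistemic Entrenchment", *Erkenntnis* 41: 353–390.

F. P. Ramsey (1930) "On a Problem of Formal Logic", *Proceedings of the London Mathematical Society* 30: 264–286.

P. P. Shenoy (1991) "On Spohn's Rule for Revision of Beliefs", *International Journal of Approximate Reasoning* 5: 149–181.

W. Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. L. Harper and B. Skyrms, Dordrecht: Kluwer.

## 0.9 Appendix I: Preliminary Proofs

For a DP agent, the comparison between two streams cannot change while only positions on which they agree are reported. I use this constantly. The next proposition abstracts arguments from Kelly's negative results (1999, propositions 22 and 27–29).

**Proposition 8** *Let a DP agent identify $\Theta$ given $K$, and let $e\in K$ and $x\in D$.*

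1. *(Twins.) Let $\epsilon$ begin a presentation of $e$ on which the agent succeeds. If $x\notin\Theta(e)$ and $x$ agrees with $e$ at all positions not reported in $\epsilon$, then $e<_\epsilon x$.*
2. *(Isolation.) If $e\in b(e|n)\subseteq\Theta(e)$ and $x|n=e|n$, then $e\le_{e|j}x$ for all $j\le n$, strictly if $x\notin\Theta(e)$.*

Proof: In (1), $e$ is eventually minimal and $x$ is not, and the data after $\epsilon$ do not affect their comparison. In (2), the claim holds at $e|n$, and the earlier data do not affect it. ⊣

Say that the agent is *settled on $e$ by $n$* if $b(e|n')=\{e\}$ for all $n'\ge n$.

**Proof of proposition 1** We may assume $K\neq\emptyset$. Choose representatives $g_0,g_1,\dots$ of the distinct finite variance classes that meet $K$, and let $D$ be the union of those classes. Give a finite variant $x$ of $g_i$ the initial rank $r(x)=i+\rho(x,g_i)$, and revise by the 2-shift. The agent is DP and 3-bounded.

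After $\epsilon$, the class of $g_i$ has a unique member of least rank, namely $g_i$ corrected to fit $\epsilon$. For at each position where $g_i$ violates a datum, correcting it costs 1 and any other choice costs at least 2. The rank of this member is $i$ plus the number of data in $\epsilon$ that $g_i$ violates. So the belief state is nonempty and fits all the data. Together with DP, this gives the AGM condition, and the agent is 3-restrained.

Let $e\in K$ be presented in any order. Its rank never changes. Only classes with index at most $r(e)$ can contain a stream of equal or lower rank. In each of these other than the class of $e$, the least rank tends to infinity. In the class of $e$, the unique least member is eventually $e$. ⊣

## 0.10 Appendix II: Counting Levels

In this appendix and the next, fix $k$ and put $C=5k^2 2^k$. Consider a DP agent that identifies $K$.

**Definition 7** *A frame of length $L$ is a set $V\subseteq K\cap B$, closed under binary changes at positions below $L$, such that the implication in definition 4.1 holds for chains in $V$ during the first $L$ steps of every binary standard presentation.*

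*For $x,y\in V$, let $h_\sigma(x,y)$ be the number, possibly infinite, of levels containing some $z\in V$ with $x<_\sigma z\le_\sigma y$. A link at $p$ is an ordered pair $(v,v')$ from $V$ that differ only at position $p$ and satisfy $h_{v|p}(v,v')<k$.*

Thus $h_\sigma(x,y)=0$ when $y\le_\sigma x$, and $h_\sigma$ satisfies the triangle inequality.

**Proposition 9** *Let $V$ be a frame of length $L$, let $\sigma c$ be binary of length at most $L$, and let $x,y\in V$.*

1. *If $h_\sigma(x,y)\ge k$, then $x<_{\sigma c}y$.*
2. *If $x,y$ differ only at a position $p<L$, then $(x,y)$ is a link.*
3. $h_{\sigma c}(x,y)+4k\le2\,(h_\sigma(x,y)+4k)$.

Proof: (1) restates the bound. For (2), proposition 8.1 gives $y<_{y|(p+1)}x$, so (1) applies in contrapositive form.

For (3), suppose $z\in V$ and $x<_{\sigma c}z\le_{\sigma c}y$. By (1), $h_\sigma(z,x)<k$ and $h_\sigma(y,z)<k$. So these streams $z$ come from at most $h_\sigma(x,y)+2k$ levels at $\sigma$. By DP, each level splits into at most two. ⊣

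A link is short at the moment when its two streams are distinguished. The next result shows that it was already short long before. Recently refuted variants of one stream serve as a ruler.

**Proposition 10 (ruler lemma)** *If $(v,v')$ is a link at $p$ in a frame of length $L$, and $k\le n\le\min(p,L)$, then $h_{v|n}(v,v')\le C$.*

Proof: For $0\le j\le k$, let $z_j$ be $v$ with the last $j$ positions below $n$ reversed. Let $j<k$. Then $z_j$ and $z_{j+1}$ differ only at $n-j-1$, and $z_j$ agrees with $v$ through that position. By proposition 8.1 and DP,
$$v=z_0<_{v|n}z_1<_{v|n}\dots<_{v|n}z_k.$$
By proposition 9.2, $h_{v|(n-j-1)}(z_j,z_{j+1})<k$. At most $k$ applications of proposition 9.3 yield $h_{v|n}(z_j,z_{j+1})\le5k2^k$. Hence $h_{v|n}(v,z_k)\le C$.

The streams $v',z_0,\dots,z_k$ agree at positions in $[n,p)$, so they are ordered in the same way at $v|n$ and at $v|p$. Since $h_{v|p}(v,v')<k$, the stream $v'$ lies below $z_k$. The claim follows. ⊣

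**Proof of proposition 5** The set $K$ is a frame of every length. Taking every $k$th member of a chain and applying proposition 9.1 shows that
$$h_\sigma(x,y)+1\le k\,(h_{\sigma c}(x,y)+1).$$
Put $C_1=k^k(C+1)$. Using this inequality to work backward through at most $k$ initial steps, propositions 9.2 and 10 give:

(i) if $v,v'\in K$ differ only at $p$, then $h_{v|n}(v,v')\le C_1$ for all $n\le p$.

Let $\beta=C_1(C_1+k)$, and write $h$ for the count in the initial order.

Proof of (1). By (i), $h(x,y)\le C_1\rho(x,y)$. Suppose the agent is settled on $e$ by $n$. For every $x\in K$, isolation puts $e$ initially at or below $x^{e|n}$. So $h(x,e)\le C_1n$, independently of $x$. Thus only finitely many levels lie below $e$. Let $r(e)$ be their number. Then $|r(x)-r(y)|\le C_1\rho(x,y)$.

Proof of (2). Let $a=\rho(x,x^\sigma)$. Correct the $a$ errors of $x$ one at a time, from the earliest to the latest. By proposition 8.1 and DP, each correction produces a stream that is strictly lower at $\sigma$. This gives the lower bound.

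For the upper bound, put $w_0=x^\sigma$. Obtain $w_{i+1}$ by reversing $w_i$ at one position beyond $\sigma$ by which the agent is settled on $w_i$. These streams increase strictly at every initial segment of $\sigma$, and $h_\sigma(w_i,w_{i+1})\le C_1$ by (i). Initially $x\le w_{C_1a}$. If $x\le w_i$, then a datum that $x$ satisfies preserves this comparison, and a datum that it violates leaves $x<w_{i+k}$. Hence $x\le_\sigma w_{(C_1+k)a}$, and $h_\sigma(x^\sigma,x)\le\beta a$.

Proof of (3). By (2), no stream outside $[\sigma]$ is minimal at $\sigma$, and each lies above a stream in $[\sigma]$. So by DP, $b(\sigma)$ consists of the $r$-minimal members of $K\cap[\sigma]$. The ratchet also preserves rank differences within $[\sigma]$. It raises $x$ relative to $x^\sigma$ by at least $\alpha a$, which exceeds any initial advantage of $x$ when $a>0$. Its minimal streams are therefore the same. ⊣

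## 0.11 Appendix III: Proof of the Main Result

For a binary stream $t$ and a finite set $S$ of positions, let $t[S]$ be $t$ with the value 1 written at each position in $S$.

**Proposition 11 (saturation lemma)** *For each run there are numbers $R,J$, depending only on the run and on $k$, with the following property. Suppose a DP agent identifies $K$ and $V$ is a frame of length $L$. Let $P\subseteq[k,L)$ have $R$ elements, and let $t_0,\dots,t_q\in V$ agree below $L$ and vanish on $P$. Suppose that for every $S\subseteq P$:*

*(a) each pair $(t_i[S],t_{i+1}[S])$ is a link;*

*(b) $h_{t_0[S]|L}(t_0[S],t_q[S])\ge J$.*

*Then the run has a 1-copy in the agent. It has a 2-copy if, in addition,*

*(c) $t_0[S]<_{t_0|k}t_0[S\cup\{p\}]$ whenever $S\subseteq P$ and $p\in P$ exceeds every member of $S$.*

Proof: Let the run be $(X,\kappa,A_1,\dots,A_d)$. By appending sets, we may assume that the $A_l$ separate the points of $X$. Let $\alpha$ be the desired increment, 1 or 2, assuming (c) if $\alpha=2$. Put
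$$W=k(\max\kappa+d+1),\qquad \ell=kd,\qquad N=(k\ell+1)W+k,$$
$$M=kN,\qquad J=CM,\qquad H=(CM+1)\ell.$$
By the finite Ramsey theorem (Ramsey 1930), choose $R$ so that, whenever the subsets of sizes $H$ and $H+1$ of an $R$-element set are colored with $2C(H+1)+1$ colors, some $(2H+1)$-element subset is homogeneous for each of the two sizes.

*Step 1: two large ties.* By propositions 9.2 and 10, both $h_{t_0|k}(t_0,t_0[S])$ and $h_{t_0|k}(t_0[S],t_0)$ are at most $C|S|$. Color $S$ by the level of $t_0[S]$ at $t_0|k$. We obtain $I=\{i_1<\dots<i_{2H+1}\}\subseteq P$ such that each of
$$Y_0=\{t_0[S]:S\subseteq I,\ |S|=H\},\qquad Y_1=\{t_0[S]:S\subseteq I,\ |S|=H+1\}$$
lies within one level at $t_0|k$. Both sets realize every binary pattern on $i_1,\dots,i_H$, since the other $H+1$ positions can make up the required number of ones. Put $Y=Y_0\cup Y_1$.

Let $c=1$ if the level of $Y_0$ is at or below that of $Y_1$, and let $c=0$ otherwise. Choose $u\in Y_{1-c}$ and $v\in Y_c$ that have value $c$ at all of $i_1,\dots,i_H$. Then $u\le v$ at $t_0|k$, strictly if (c) holds. Reversing $v$ at any one of $i_1,\dots,i_H$ yields a member of $Y_{1-c}$.

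Present $u$ to the agent. Call $u|k$ *stage* 0, and call $u|(i_j+1)$ *stage* $j$, for $1\le j\le H$. Between stages $j$ and $j+1$, the only datum that a member of $Y$ can violate is $[i_{j+1},c]$. Two members of the same $Y_i$ that agree at $i_1,\dots,i_j$ are still tied at stage $j$. Hence:

(i) each level meeting $Y$ at stage $j$ contains members of $Y$ with every pattern on $i_{j+1},\dots,i_H$.

*Step 2: a window of bounded size.* Write $u=t_0[S]$. The streams $t_0[S],\dots,t_q[S]$ keep the same order during the first $L$ steps. Let $w_0=u$, and let $w_{i+1}$ be the first of these streams that is strictly above $w_i$, if there is one. Its predecessor in the list is at or below $w_i$, and is linked to it at a position at least $L$. So the ruler lemma gives
$$h_{u|n}(w_i,w_{i+1})\le C\qquad(k\le n\le L).$$
If the construction stopped at some $w_i$ with $i<M$, then $t_q[S]$ would be at or below $w_i$, contradicting (b). Thus we have $w_0<\dots<w_M$. Call the closed interval from $u$ to $w_M$ the *window*. At every stage, at most $CM+1$ of its levels meet $V$.

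*Step 3: saturation.* Let $m_j$ be the number of levels in the window that meet $Y$ at stage $j$. By (i), if $j<H$, each contains a member of $Y$ satisfying $[i_{j+1},c]$. These members keep their order relative to one another and to the $w_i$. So
$$1\le m_0\le m_1\le\dots\le m_H\le CM+1.$$
By the choice of $H$, there is a $j_0\le H-\ell$ with $m_{j_0}=\dots=m_{j_0+\ell}$. Call this value $m$. At each of these stages, number the relevant levels $0,\dots,m-1$ from the bottom. An increasing injection between two $m$-element chains preserves position. Therefore:

(ii) for $j_0\le j<j_0+\ell$, a member of $Y$ in the window that satisfies $[i_{j+1},c]$ has the same number at stages $j$ and $j+1$.

*Step 4: translation.* Fix such a $j$. Reverse $v$ at $i_{j+1}$. The resulting stream is tied with $u$ at stage $j$, so it has number 0. By proposition 8.1, it lies strictly above $v$ at stage $j+1$. Also $u\le v$ still holds, strictly if (c) holds.

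By (i), level $a$ at stage $j$ contains members of $Y$ that violate $[i_{j+1},c]$. By DP they remain tied, and by the preceding paragraph they end up above $u$. Let $s_j(a)$ be their number at stage $j+1$, or $\infty$ if they end up above the window. Then $s_j$ is nondecreasing, it is strictly increasing where finite, and $s_j(0)\ge\alpha$. Hence $s_j(a)\ge a+\alpha$.

I claim that $m>N$. Put $a_0=0$ and $a_{i+1}=s_j(a_i)$. We show by induction for $i\le N$ that $a_i$ is finite and that level $a_i$ is at or below $w_{ki}$ at stage $j$. This is clear for $i=0$. If it holds for $i<N$, proposition 9.1 leaves the refuted members of level $a_i$ below $w_{k(i+1)}$. So $a_{i+1}$ is finite, and level $a_{i+1}$ is below $w_{k(i+1)}$ at stage $j+1$. By (ii) and DP, the same holds at stage $j$. Since the $a_i$ increase strictly, the claim follows.

For $0\le a\le N-k$, compare a refuted member of level $a$ with an unrefuted member of level $a+k$. By proposition 9.1 and (ii), $s_j(a)<a+k$. So on this range the displacement
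$$\delta_j(a)=s_j(a)-a$$
is nondecreasing and takes values between $\alpha$ and $k-1$. It changes value fewer than $k$ times.

The range contains $k\ell+1$ disjoint intervals of $W$ consecutive integers. On one of them, say $[a_*,a_*+W)$, each of the $\ell$ functions $\delta_j$ is constant. Since $\ell=kd$, some $d$ of these functions have the same constant value $\delta$, where $\alpha\le\delta<k$. Let $n_1<\dots<n_d$ be the corresponding positions $i_{j+1}$.

*Step 5: the copy.* Define
$$\psi(\alpha i+i')=a_*+\delta i+i'\qquad(i\ge0,\ 0\le i'<\alpha).$$
Then $\psi$ is strictly increasing and $\psi(a+\alpha)=\psi(a)+\delta$. For $a\le\max\kappa+\alpha d$, its values lie in $[a_*,a_*+W)$.

For each $x\in X$, use (i) to choose $\hat x\in Y$ with number $\psi(\kappa(x))$ at stage $j_0$, such that the data it violates between stages $j_0$ and $j_0+\ell$ are exactly those at the positions $n_l$ with $x\notin A_l$. These streams are distinct, because the $A_l$ separate points. Each violation adds $\delta$ to a stream's number, and by (ii) nothing else changes it. After $i$ violations, its number is $\psi(\kappa(x)+\alpha i)$. With $e=u$, this is an $\alpha$-copy. ⊣

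It remains to supply the hypotheses of the saturation lemma. Fix a run and the corresponding $R,J$.

**Proof of proposition 2.1** Take $V=G^\omega_{\rm even}$, which is a frame of every length. Choose $k\le p_1<\dots<p_{R+J}$ so that the agent is settled on $0^\omega[S]$ by $p_i$ for every $S\subseteq\{p_1,\dots,p_{i-1}\}$. Put
$$P=\{p_1,\dots,p_R\},\qquad L=p_R+1,\qquad t_i=0^\omega[\{p_{R+1},\dots,p_{R+i}\}]\quad(0\le i\le J).$$
Condition (a) follows from proposition 9.2. Conditions (b) and (c) follow from isolation. ⊣

For restrained agents, we need streams that cannot use the exemption. Suppose a $k$-restrained agent identifies $G^\omega$. For each $n$, choose $\mu(n)\ge n$ so that the agent is settled on $\tau0^\omega$ by $\mu(n)$ for every binary $\tau$ of length $n$. Say that $x\in G^\omega$ is *hidden at $n$* if it vanishes on $[n,\mu(n))$ but has a 1 at some position at least $\mu(n)$.

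**Proposition 12 (hiding lemma)** *For such an agent:*

1. *If $x$ is hidden at $n$, then $x\notin b(\sigma)$ for every binary $\sigma$ of length at most $n$.*
2. *The set $V_L$ of streams hidden at $L$ is a frame of length $L$.*
3. *If $v,v'\in V_L$ differ only at $p$ and $v'\notin b(v'|(p+1))$, then $(v,v')$ is a link. In particular, this holds if $v'$ is hidden at some $n>p$.*

Proof: For (1), if $x$ does not extend $\sigma$, then $x^\sigma<_\sigma x$ by proposition 8.1. If $x$ extends $\sigma$ and belongs to $b(\sigma)$, then the AGM condition keeps it in the belief state along its own presentation. But $b(x|\mu(n))=\{(x|n)0^\omega\}$, which does not contain $x$.

Part (2) follows, since being hidden at $L$ does not depend on positions below $L$. For (3), proposition 8.1 gives $v'<v$ at $v'|(p+1)$. Since $v'$ is not exempt, $h_{v|p}(v,v')<k$. ⊣

**Proof of proposition 2.2** Put $L=k+R$, $P=[k,L)$ and $V=V_L$. Let $z_0=0^{\mu(L)}1^\omega$. Recursively choose $\mu(L)\le p_1<\dots<p_{J+1}$, letting $z_i$ be $z_{i-1}$ with a 0 written at $p_i$, so that the agent is settled on $z_{i-1}[S]$ by $p_i$ for every $S\subseteq P$.

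Put $n=p_{J+1}$. Let $y$ agree with $z_J$ below $n$, vanish on $[n,\mu(n))$, and equal 1 thereafter. By isolation, at $z_0[S]|L$ we have
$$z_0[S]<z_1[S]<\dots<z_J[S]\le y[S].$$
All these streams belong to $V_L$. So (b) holds for any list that begins with $z_0$ and ends with $y$.

Form such a list in two phases. First, change positions $\mu(L),\dots,\mu(n)-1$ to 0, one at a time in increasing order. Second, write in the ones of $z_J$ below $n$, one at a time. Every stream in the list belongs to $V_L$ and vanishes below $L$.

To check (a), fix $S$ and let $v'=t_{i+1}[S]$ result from a change at $p$. In the first phase, $v'|(p+1)$ is an initial segment of $0^\omega[S]$ of length greater than $\mu(L)$. The belief state there is $\{0^\omega[S]\}$, which does not contain $v'$. In the second phase, $v'$ is hidden at $n>p$. In both cases proposition 12.3 gives a link. ⊣

**Proof of proposition 2.3** Choose $n_0\ge k$ by which the agent is settled on $1^\omega$. Put $\pi=1^{n_0}$ and $z=\pi0^\omega$.

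Let $S$ be a finite set of positions at least $n_0$, and let $p\ge n_0$ lie outside $S$. Present $[p,1]$ immediately after $\pi$. By the AGM condition, the belief state remains $\{1^\omega\}$. By proposition 8.1, $z[S\cup\{p\}]$ is now strictly below $z[S]$. So at $\pi$, fewer than $k$ levels lie strictly above $z[S]$ and not above $z[S\cup\{p\}]$. By iteration, at most $k|S|$ levels lie strictly above $z$ and not above $z[S]$.

If all members of $S$ are at least $\mu(n_0)$, isolation also gives $z\le_\pi z[S]$. For such sets of size at most $R+J+1$, the streams $z[S]$ therefore occupy finitely many levels. By the infinite Ramsey theorem, there is an infinite set $Q$ of positions at least $\mu(n_0)$ such that, for $S\subseteq Q$ of size at most $R+J+1$, the level of $z[S]$ at $\pi$ depends only on $|S|$. The level increases strictly with $|S|$, since by isolation adding a sufficiently late member of $Q$ to $S$ raises it.

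Let $P$ consist of the first $R$ members of $Q$, let $L=\max P+1$, and take $V=V_L$. Choose $p_1<\dots<p_J$ in $Q$ with $p_1\ge\mu(L)$. Put $n=p_J+1$, and choose $p_*\in Q$ with $p_*\ge\mu(n)$. Define
$$t_i=z[\{p_*,p_1,\dots,p_i\}]\qquad(0\le i\le J).$$
Each $t_i[S]$ with $S\subseteq P$ is hidden at both $L$ and $n$, so proposition 12.3 gives (a). The comparisons needed for (b) and (c) hold at $\pi$, because level increases with the number of ones. They hold at the required states by DP. ⊣

## 0.12 Appendix IV: Proofs Concerning Lexicographic Revision

**Proof of proposition 6** Represent the initial order by an ordinal-valued function $r$ on $D\supseteq K_*$. By isolation:

(i) each $e\in K_*$ has an initial segment $e|n$ such that $r(e)\le r(x)$ for all $x\in D\cap[e|n]$, strictly if $x\notin\Theta_*(e)$.

We need a topological form of the locking argument of Blum and Blum (1975):

(ii) if $Z\subseteq K_*$ is nonempty and closed in $B$, there is a $\sigma$ such that $Z\cap[\sigma]$ is nonempty and all its members minimize $r$ on $D\cap[\sigma]$.

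To prove this, let $Z_\tau$ be the set of members of $Z\cap[\tau]$ that minimize $r$ on $D\cap[\tau]$. By (i), these countably many sets cover $Z$. Each is closed: if $x_i\in Z_\tau$ and $x_i\to e$, then $e\in Z\cap[\tau]$, and (i) gives $r(e)\le r(x_i)$ for large $i$. By the Baire category theorem, some $Z_\tau$ contains a nonempty set $Z\cap[\sigma]$ with $\sigma$ extending $\tau$. This proves (ii).

Apply (ii) to $Z_0=\{x\in B:\nu(x)=0\}$, obtaining $\sigma$. Let $\lambda_0$ be the minimum of $r$ on $D\cap[\sigma]$. Since replacing ones by zeros lights no lamp, $\sigma0^\omega\in Z_0$. Call $p$ *free* if neither switch $p$ nor any of its lamps occurs among the positions of $\sigma$. All but finitely many $p$ are free.

For a free $p$ and a finite set $F$ of its lamps, let $Z_{p,F}$ be the set of binary streams that have value 1 at switch $p$ and on $F$, have arbitrary values at the other free switches, and agree with $\sigma0^\omega$ elsewhere. This is a closed subset of $[\sigma]$ on which $\nu=|F|$. Turning off switch $p$ in any of its members yields a member of $Z_0\cap[\sigma]$, which has rank $\lambda_0$.

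Let $\gamma(p)$ be the supremum of $r$ on $\bigcup_FZ_{p,F}$. By well-ordering, choose a free $p$ for which $\gamma(p)$ is least.

Suppose $X$ has $m$ levels. We construct nonempty sets $O_i=Z_{p,F_i}\cap[\sigma_i]$, for $1\le i\le m+1$, on which $r$ has constant values
$$\lambda_0\le\lambda_1<\dots<\lambda_{m+1}.$$
Obtain $O_1$ by applying (ii) to $Z_{p,\emptyset}$. Given $O_i$, choose $e\in O_i$ and $n$ as in (i). Form $F_{i+1}$ by adding to $F_i$ a new lamp of $p$ at a position at least $n$. The set $Z_{p,F_{i+1}}\cap[e|n]$ is nonempty and closed, and by (i) all its members have rank above $\lambda_i$. Apply (ii) to it to obtain $O_{i+1}$.

Choose distinct free switches $q_1,\dots,q_d$, different from $p$ and located beyond all the $\sigma_i$. Let $E_l$ be the datum that switch $q_l$ has value 1. For $x$ in the $i$th level of $X$, choose $\hat x\in O_i$ so that $\hat x\in E_l$ just in case $x\in A_l$. Further free switches can be used to make these streams distinct. This embeds $X$ into the initial order.

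Fix $l$. Since $\gamma(q_l)\ge\gamma(p)\ge\lambda_{m+1}$, there are $F$ and $v\in Z_{q_l,F}$ with $r(v)>\lambda_m$. Here $F\ne\emptyset$, since otherwise $v$ would have rank $\lambda_0$. Let $w$ be $v$ with switch $q_l$ turned off. Then $r(w)=\lambda_0$ and $w\notin\Theta_*(v)$.

Present $E_l$ first. By proposition 8.1, $v<'w$ in the resulting order. If $x\in A_l$ and $y\notin A_l$, then DP gives
$$\hat x<'v<'w\le'\hat y.$$
DP also preserves the order on each side of $E_l$. So the revision is lexicographic on the copy of $X$. ⊣

**Proof of proposition 7** Assume (1), and let $\Theta$ be identifiable given $K$. Following Kelly (1999, proposition 5), cover $K$ by relatively closed sets $F_0,F_1,\dots$, each contained in a cell of $\Theta$. Let $r(e)$ be the least $i$ with $e\in F_i$, and revise lexicographically on the domain $K$. This agent obeys $T$.

On any presentation of $e\in K$, its belief state consists of the $r$-minimal streams that fit all the data. Eventually the data include an initial segment of $e$ that excludes every $F_i$ with $i<r(e)$. From then on, the belief state contains $e$ and is contained in $F_{r(e)}\subseteq\Theta(e)$. So (2) holds.

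Clearly (2) implies (3). Finally, if a member of $T$ is false of lexicographic revision, it is false on a finite set of worlds. By proposition 6, this counterexample occurs at the initial state of any agent as in (3). So (3) implies (1). ⊣
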